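# Sub-Additive Merit Functions on Symmetric Cones and Operator Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we study the sub-additive merit function $\operatorname{tr}\theta(x)+\operatorname{tr}\theta(y)-\operatorname{tr}\theta(x+y)$ for complementarity problems over a symmetric cone. Here $\theta$ is strictly concave and $C^1$ on $[0,\infty)$, with $\theta(0)=0$. We determine the functions $\theta$ for which, for every $C^1$ monotone problem, all stationary points of the constrained merit problem are solutions. Suppose that the largest irreducible factor of the cone has rank $m\ge2$. Then this holds if and only if $\theta$ is $C^2$ on $(0,\infty)$ and the $m\times m$ Loewner matrices of $-\theta'$ are conditionally negative definite. For second-order cones this means that $\theta''$ is convex. For all symmetric cones at once it means that $-\theta'$ is operator convex. Thus, on a non-polyhedral symmetric cone, $-t^p$ with $p>1$ is admissible exactly for $2\le p\le3$, and no non-decreasing $\theta$ is admissible. The same criterion decides whether DC Algorithm solves all strictly feasible monotone linear problems from all feasible starting points. When it holds, the merit values decrease as $O(k^{-1/3})$.

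**Keywords:** complementarity problem - symmetric cone - merit function - operator convexity - DC algorithm

**AMS Subject Classification:** 90C33 – 90C26 – 47A63 – 17C20

## 1 Introduction

Let $K$ be a symmetric cone in a Euclidean space $V$ and let $F:V\to V$. The symmetric cone complementarity problem asks for $x\in V$ such that

$$x\in K,\quad F(x)\in K,\quad \langle x,F(x)\rangle=0. \tag{1}$$

It contains the non-linear complementarity problem (NCP), where $K=\mathbb R^n_+$, as well as its second-order cone and semidefinite versions [11].

A merit function turns (1) into a minimization problem, which is usually not convex. One therefore wants its stationary points to solve (1), at least for monotone $F$. For the gap $\langle x,F(x)\rangle$ on the orthant, this follows from a classical sign argument [8]. For the Fischer–Burmeister function, it was carried from the orthant to semidefinite cones in [19] and to second-order cones in [7].

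Following the difference of convex (DC) approach of [14], Migot, Abdallah and Haddou [15] proposed for the NCP the merit function

$$\sum_i\big[\theta(x_i)+\theta(F_i(x))-\theta(x_i+F_i(x))\big].$$

Their $\theta$ is concave, non-decreasing and bounded, for instance $t/(t+r)$ or $1-e^{-t/r}$. They study its stationary points and minimize it by DC Algorithm (DCA) [16]. On the orthant, the sign argument works for every strictly concave $\theta$.

This construction has an obvious matrix version, because Rotfel'd's inequality [17] says that $\operatorname{tr}\theta$ is sub-additive on positive semidefinite matrices. The question of this article is the following: *for which $\theta$ does the sub-additive merit function remain free of spurious stationary points beyond the orthant?* To our knowledge, it has not been considered before.

We answer it on every symmetric cone, for strictly concave $C^1$ functions $\theta$ (Theorem 3.2). The answer is a condition on the Loewner matrices of $-\theta'$, whose size is the largest rank of an irreducible factor of $K$. Required for all cones, the condition becomes the operator convexity of $-\theta'$. On a non-polyhedral cone it excludes every non-decreasing $\theta$.

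This failure also affects local minimizers. If $\theta$ is non-decreasing and $\theta'$ is locally Lipschitz, there is a positive definite linear problem on $2\times2$ matrices with a strict local minimizer that is not a solution. DCA is then trapped from an open set of starting points. In contrast, for admissible $\theta$, DCA solves every strictly feasible monotone linear problem.

We rely on earlier work in matrix analysis. The link between operator convexity and conditionally negative definite Loewner matrices is due to Bhatia and Sano [4], and we use it in the form given by Hiai and Sano [12]. Dinh, Le and Ho [9, Theorem 3.1] restate this link, for $C^1$ functions and Hermitian matrices of all sizes, as the sign condition (Z) below. Proposition 3.1 adapts that restatement to a fixed Jordan algebra, without assuming differentiability. For matrices, the inequality of Lemma 2.1 follows from the norm inequalities of [1, 6, 13]. We give a direct proof, since we need Jordan algebras and the equality case. Our contribution is to show that (Z) exactly governs the stationary points of the merit problem, its local minimizers and DCA.

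Section 2 defines the merit function on symmetric cones. Section 3 contains the characterization. Section 4 constructs spurious local minimizers for linear problems, and Section 5 treats DCA.

## 2 A Sub-Additive Merit Function on Symmetric Cones

In this section, we fix the notation and check that the spectral version of the function of [15] is a merit function.

### 2.1 Euclidean Jordan Algebras

We regard $K$ as the cone of squares of a Euclidean Jordan algebra $(V,\circ)$ with unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $x\preceq y$ for $y-x\in K$. If $x=\sum_i x_ic_i$ is a spectral decomposition, then $g(x):=\sum_i g(x_i)c_i$.

The algebra $V$ is a direct sum of simple algebras, and $m(K)$ denotes the largest of their ranks. Thus $m(K)=1$ exactly when $K$ is polyhedral, and $m(K)=2$ for products of second-order cones of dimension at least three. We have $m(K)=n$ for the positive semidefinite cone $\mathcal S^n_+$ in the space $\mathcal S^n$ of real symmetric matrices.

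We use the following standard facts [2, 10, 11, 18].

- **(J1)** The cone $K$ is self-dual. If $x,y\in K$ and $\langle x,y\rangle=0$, then $x\circ y=0$, and $x,y$ have a common Jordan frame.
- **(J2)** If $x=\sum x_ic_i$ and $y=\sum y_jd_j$, the matrix $\pi_{ij}=\langle c_i,d_j\rangle$ is doubly stochastic, and $\langle g(x),h(y)\rangle=\sum_{ij}\pi_{ij}g(x_i)h(y_j)$.
- **(J3)** The quadratic representation $P(b)$ of any $b\in V$ maps $K$ into $K$. Inversion reverses the order on $\operatorname{int}K$.
- **(J4)** Let $g$ be $C^1$ on an open interval containing the eigenvalues of $z=\sum z_ic_i$. Then $\operatorname{tr}g$ and $g$ are $C^1$ near $z$, and $\nabla\operatorname{tr}g(z)=g'(z)$. Let $h=\sum_{i\le j}h_{ij}$ be the Peirce decomposition in the frame $(c_i)$, and let $a=\sum a_ic_i$, $b=\sum b_ic_i$. Then
$$Dg(z)h=\sum_{i\le j}g[z_i,z_j]h_{ij},\qquad a\circ h=\sum_{i\le j}\tfrac{a_i+a_j}2h_{ij},\qquad P(b)h=\sum_{i\le j}b_ib_jh_{ij}.$$
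Here $g[s,t]=(g(s)-g(t))/(s-t)$ and $g[t,t]=g'(t)$.
- **(J5)** A simple algebra of rank $r$ contains a copy of $\mathcal S^r$ with the same unit and trace. This can be read from the classification of simple algebras.

### 2.2 The Merit Function

Let $\mathcal T$ be the set of strictly concave $C^1$ functions $\theta:[0,\infty)\to\mathbb R$ with $\theta(0)=0$. We do not ask $\theta$ to be bounded or monotone. When a derivative at the boundary is needed, we extend $\theta$ linearly to $t<0$. For $\theta\in\mathcal T$ and $x,y\in K$, let

$$\Theta(x,y):=\operatorname{tr}\theta(x)+\operatorname{tr}\theta(y)-\operatorname{tr}\theta(x+y). \tag{2}$$

Throughout, we write

$$f:=\theta'(0)-\theta'.$$

This function is continuous and strictly increasing, with $f(0)=0$. By (J4), the partial gradients of $\Theta$ are

$$G_x=f(x+y)-f(x),\qquad G_y=f(x+y)-f(y). \tag{3}$$

The next lemma is a weighted form of Rotfel'd's inequality.

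**Lemma 2.1.** *Let $\varphi$ be convex on $[0,\infty)$ with $\varphi(0)=0$, and let $\psi$ be non-negative and non-decreasing. For $x,y\in K$ and $s=x+y$,*

$$\langle\psi(s),\ \varphi(s)-\varphi(x)-\varphi(y)\rangle\ge0. \tag{4}$$

*If $\psi\equiv1$ and $\varphi$ is strictly convex, equality holds if and only if $\langle x,y\rangle=0$.*

*Proof.* Put $\rho(t)=\varphi(t)/t$ for $t>0$ and $\rho(0)=0$. Write $s=\sum s_ic_i$. Let $\xi d$, with $\xi>0$, be a term of a spectral decomposition of $x$, and put $\pi_i=\langle c_i,d\rangle$. Since $x\preceq s$, (J3) gives $\sum_i\pi_i/(s_i+\varepsilon)\le1/(\xi+\varepsilon)$ for all $\varepsilon>0$. Hence $\pi_i=0$ whenever $s_i=0$, and

$$\sum_{i:\,s_i>0}\pi_i\Big(\frac{\xi}{s_i}-1\Big)\le0. \tag{5}$$

For $t>0$, $t\ne\xi$, let

$$\sigma(t):=t\,\rho[t,\xi]=\varphi[t,\xi]-\rho(\xi).$$

By convexity, the first expression is non-negative and the second is non-decreasing. So $\psi\sigma$ is non-negative and non-decreasing. With $\kappa:=\sup_{t<\xi}\psi(t)\sigma(t)\ge0$, we get

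$$\psi(t)\big(\rho(\xi)-\rho(t)\big)=\psi(t)\sigma(t)\Big(\frac\xi t-1\Big)\le\kappa\Big(\frac\xi t-1\Big). \tag{6}$$

The two outer terms vanish at $t=\xi$. We evaluate (6) at $t=s_i$, multiply by $\pi_i$, sum and use (5). This gives $\rho(\xi)\langle\psi(s),d\rangle\le\langle(\psi\rho)(s),d\rangle$. Multiplying by $\xi$ and summing over the terms of $x$ yields

$$\langle\psi(s),\varphi(x)\rangle\le\langle(\psi\rho)(s),x\rangle.$$

The same holds for $y$. Adding the two proves (4), because $\langle(\psi\rho)(s),s\rangle=\langle\psi(s),\varphi(s)\rangle$.

If $\psi\equiv1$ and $\varphi$ is strictly convex, then (6) is strict for $t\neq\xi$. Equality in (4) then forces $s_i=\xi$ whenever $\pi_i>0$, so $\langle d,s\rangle=\xi$. Thus $\langle x,s\rangle=\langle x,x\rangle$, that is, $\langle x,y\rangle=0$. The converse follows from (J1). □

Taking $\varphi=-\theta$ and $\psi\equiv1$ gives the merit property.

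**Theorem 2.1.** *Let $\theta\in\mathcal T$ and $x,y\in K$. Then $\Theta(x,y)\ge0$, with equality if and only if $\langle x,y\rangle=0$.*

The solutions of (1) are therefore the feasible points of value zero in

$$\inf_{x\in V}\ \Theta_F(x):=\Theta(x,F(x))\quad\text{s.t.}\quad x\in K,\ F(x)\in K. \tag{P}$$

We denote the feasible set by $\mathcal F$. For $F$ of class $C^1$, a point $x\in\mathcal F$, with $y=F(x)$, is *stationary* if there exist $\lambda,\mu\in K$ such that

$$G_x-\lambda+F'(x)^*(G_y-\mu)=0,\qquad\langle\lambda,x\rangle=\langle\mu,y\rangle=0. \tag{7}$$

## 3 Stationary Points for the Monotone Problem

In this section, we characterize the functions $\theta$ for which (7) implies (1). We call $F$ monotone if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. We call it strongly monotone if this quantity is at least $c\|x-x'\|^2$ for some $c>0$.

### 3.1 A Condition on Loewner Matrices

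**Definition 3.1.** *For $m\ge2$, let $\mathcal T_m$ be the set of $\theta\in\mathcal T$ that are $C^2$ on $(0,\infty)$ and satisfy*

$$\sum_{i,j=1}^m f[t_i,t_j]\,v_iv_j\le0\qquad\text{for all } t_1,\dots,t_m>0\text{ and all }v\in\mathbb R^m\text{ with }\sum_iv_i=0.$$

*In other words, the $m\times m$ Loewner matrices $(f[t_i,t_j])$ are conditionally negative definite.*

The multipliers in (7) lead us to the following sign condition:

$$\langle\lambda,\ f(x+y)-f(y)\rangle\le0\quad\text{for all }x,y,\lambda\in K\text{ with }\langle\lambda,x\rangle=0. \tag{Z}$$

If $x$ and $y$ have a common frame, then $f(x+y)-f(y)$ is a combination of idempotents on which $x$ is positive, and the left-hand side vanishes. So (Z) is automatic on the orthant. By (J1), any triple violating (Z) has $\langle x,y\rangle>0$.

**Proposition 3.1.** *Let $\theta\in\mathcal T$ and $m=m(K)\ge2$. The following are equivalent:*

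1. *$\theta\in\mathcal T_m$;*
2. *(Z) holds on $K$;*
3. *(Z) holds on $\mathcal S^m_+$ for all $x$ of rank one.*

*In this case, $f'$ is positive, non-decreasing and concave on $(0,\infty)$.*

*Proof.* $1\Rightarrow2$. Both inner products in (Z) split over the simple factors, and $\lambda,x$ are orthogonal in each factor. So we may assume that $V$ is simple, of rank $r\le m$. By continuity, we may also assume $y\in\operatorname{int}K$. It is then enough to show that $\langle\lambda,Df(z)x\rangle\le0$ for all $z\in\operatorname{int}K$, and to integrate along $z=y+tx$.

Let $z=\sum z_ic_i$ and $L_{ij}=f[z_i,z_j]$. The matrix $L$ is conditionally negative definite, so

$$N_{ij}:=L_{i1}+L_{1j}-L_{11}-L_{ij}$$

is positive semidefinite. Write $N_{ij}=\sum_lb^l_ib^l_j$ and put $a_i=2L_{i1}-L_{11}$. Then $L_{ij}=\frac12(a_i+a_j)-\sum_lb_i^lb_j^l$. By (J4),

$$\langle\lambda,Df(z)x\rangle=\langle\lambda\circ x,a\rangle-\sum_l\langle\lambda,P(b^l)x\rangle.$$

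The first term is zero by (J1). Each term of the sum is non-negative by (J3).

$2\Rightarrow3$. This follows from (J5).

$3\Rightarrow1$. Let $f_\varepsilon(t)=\int f(t+\tau)\eta_\varepsilon(\tau)\,d\tau$, where $\eta_\varepsilon$ is a smooth probability density supported in $[0,\varepsilon]$. The function $f_\varepsilon$ is smooth and increasing on $(0,\infty)$. It inherits property 3, since $f_\varepsilon(y)=\int f(y+\tau I)\eta_\varepsilon(\tau)\,d\tau$.

Given $t_i>0$ and $v\neq0$ with $\sum v_i=0$, put $\alpha_i=|v_i|^{1/2}$ and $\beta_i=\operatorname{sgn}(v_i)|v_i|^{1/2}$. Then $\alpha^T\beta=0$. We take $y=\operatorname{diag}(t_i)$, $\lambda=\alpha\alpha^T$, $x=\tau\beta\beta^T$ and differentiate at $\tau=0$. This gives

$$\sum_{ij}f_\varepsilon[t_i,t_j]v_iv_j\le0. \tag{8}$$

For $v=(1,-1,0,\dots,0)$ and $s<t$, inequality (8) reads

$$\frac{f_\varepsilon'(s)+f_\varepsilon'(t)}2\le\frac1{t-s}\int_s^tf_\varepsilon'.$$

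The error formula of the trapezoidal rule then shows that $f_\varepsilon'''\le0$. Thus $f'_\varepsilon$ is concave and non-negative on $(0,\infty)$, hence non-decreasing.

In particular, $0\le f'_\varepsilon(t)\le f_\varepsilon(t+1)-f_\varepsilon(t)$. The concave functions $f'_\varepsilon$ are therefore locally uniformly bounded, and a subsequence converges locally uniformly as $\varepsilon\to0$. Since $f_\varepsilon\to f$, the function $f$ is $C^1$ on $(0,\infty)$ and the limit is $f'$. Inequality (8), concavity and monotonicity pass to the limit. Finally, $f'>0$ because $f'$ is non-decreasing and $f$ is strictly increasing. □

### 3.2 Sufficiency of the Condition

**Lemma 3.1.** *Let $m=m(K)\ge2$ and $\theta\in\mathcal T_m$. If $x,y,\lambda,\mu\in K$ and $\langle\lambda,x\rangle=\langle\mu,y\rangle=0$, then*

$$\langle G_x-\lambda,\ G_y-\mu\rangle\ge\langle f(x),f(y)\rangle. \tag{9}$$

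*The right-hand side is positive whenever $\langle x,y\rangle>0$.*

*Proof.* By Proposition 3.1, $\langle\lambda,G_y\rangle\le0$ and $\langle\mu,G_x\rangle\le0$. Also $\langle\lambda,\mu\rangle\ge0$. So the left-hand side of (9) is at least $\langle G_x,G_y\rangle$. With $s=x+y$, formula (3) gives

$$\langle G_x,G_y\rangle=\langle f(s),f(s)-f(x)-f(y)\rangle+\langle f(x),f(y)\rangle.$$

By Proposition 3.1 again, $f$ is convex. Lemma 2.1 with $\varphi=\psi=f$ shows that the first term is non-negative. The last assertion follows from (J2), since $f(t)>0$ for $t>0$. □

**Theorem 3.1.** *Let $m=m(K)\ge2$ and $\theta\in\mathcal T_m$. If $F$ is $C^1$ and monotone, every stationary point of (P) solves (1). If $F$ is $C^1$ and strongly monotone, every local minimizer of (P) solves (1).*

*Proof.* Let (7) hold and put $u=G_y-\mu$. Then

$$\langle G_x-\lambda,G_y-\mu\rangle=-\langle u,F'(x)u\rangle\le0,$$

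and Lemma 3.1 gives $\langle x,y\rangle=0$.

Now let $F$ be strongly monotone, let $x$ be a local minimizer and put $M=F'(x)$. There exists $d\in\operatorname{int}K$ with $Md\in\operatorname{int}K$. Otherwise, separation would give $\lambda,\mu\in K$, not both zero, with $\lambda+M^*\mu=0$. Then $\langle\mu,M\mu\rangle=-\langle\mu,\lambda\rangle\le0$, which forces $\mu=0$ and $\lambda=0$.

The direction $d$ shows that Robinson's constraint qualification holds at $x$. Hence $x$ is stationary [5, Theorem 3.9], and the first part applies. □

### 3.3 Necessity of the Condition

We can now state the main result.

**Theorem 3.2.** *Let $\theta\in\mathcal T$ and let $K$ be a symmetric cone with $m=m(K)\ge2$. The following are equivalent:*

- *(a) $\theta\in\mathcal T_m$.*
- *(b) For every $C^1$ monotone $F$, every stationary point of (P) solves (1).*
- *(c) For every $F(x)=Mx+q$ with $M$ self-adjoint and positive definite, every stationary point of (P) solves (1).*
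- *(d) For every $C^1$ strongly monotone $F$, every local minimizer of (P) solves (1).*

*Proof.* Theorem 3.1 shows that (a) implies (b) and (d), and (b) clearly implies (c). We assume that (a) fails and disprove (c) and (d).

By Proposition 3.1, there exist $\bar x,\bar y,\lambda_0\in K$ with $\langle\lambda_0,\bar x\rangle=0$ and $\langle\lambda_0,G_y\rangle>0$, where the gradients are taken at $(\bar x,\bar y)$. As noted after (Z), $\langle\bar x,\bar y\rangle>0$. Put $u=G_y$ and $w=G_x-T\lambda_0$, with $T>0$ so large that $\langle u,w\rangle<0$. As in the BFGS update, define

$$Mh:=h-\frac{\langle u,h\rangle}{\|u\|^2}u-\frac{\langle w,h\rangle}{\langle w,u\rangle}w.$$

This operator is self-adjoint and positive definite, and $Mu=-w$. For $F(x)=\bar y+M(x-\bar x)$, the point $\bar x$ satisfies (7) with $\lambda=T\lambda_0$ and $\mu=0$. So (c) fails.

We now perturb $F$. Since $\Theta$ is $C^1$, there is a continuous non-decreasing function $\delta$ with $\delta(0)=0$ such that

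$$\Theta(\bar x+h,\bar y+k)\ge\Theta(\bar x,\bar y)+\langle G_x,h\rangle+\langle u,k\rangle-\|h\|\,\delta(\|h\|)\quad\text{if }\|k\|\le2\|M\|\|h\|.$$

Choose $\varepsilon>0$ such that $\varepsilon\|u\|$ is less than the smallest eigenvalue of $M$. Let

$$\omega(t):=\int_0^t\min\Big\{\varepsilon,\ \tau+\frac{2\delta(2\tau)}{\|u\|^2}\Big\}d\tau,\qquad\tilde F(\bar x+h):=\bar y+Mh+\omega(\|h\|)u.$$

Since $\omega'(0)=0$ and $0\le\omega'\le\varepsilon$, the map $\tilde F$ is $C^1$ and strongly monotone. Moreover, $k=\tilde F(\bar x+h)-\bar y$ satisfies $\|k\|\le2\|M\|\|h\|$. For small $t$, integration over $[t/2,t]$ gives

$$\|u\|^2\omega(t)\ge\tfrac14\|u\|^2t^2+t\,\delta(t).$$

If $\bar x+h\in K$, then $\langle G_x,h\rangle+\langle u,Mh\rangle=T\langle\lambda_0,\bar x+h\rangle\ge0$. Hence, for small feasible $h$,

$$\Theta_{\tilde F}(\bar x+h)\ge\Theta_{\tilde F}(\bar x)+\tfrac14\|u\|^2\|h\|^2.$$

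So $\bar x$ is a strict local minimizer that does not solve (1), and (d) fails. □

We call $\theta$ *admissible* on $K$ when it satisfies (b).

**Corollary 3.1.** *Let $\theta\in\mathcal T$.*

1. *If $m(K)=2$, then $\theta$ is admissible on $K$ if and only if it is $C^2$ on $(0,\infty)$ and $\theta''$ is convex.*
2. *The function $\theta$ is admissible on every symmetric cone if and only if $-\theta'$ is operator convex on $(0,\infty)$.*
3. *If $m(K)\ge2$ and $p>1$, then $-t^p$ is admissible on $K$ if and only if $2\le p\le3$.*
4. *If $m(K)\ge2$, no non-decreasing $\theta$, and hence no bounded $\theta$, is admissible on $K$.*

*Proof.* 1. Necessity is part of Proposition 3.1. Conversely, if $f'$ is concave, the Hermite–Hadamard inequality gives $f'(s)+f'(t)\le2f[s,t]$. This is Definition 3.1 for $m=2$.

2. By [12, Corollary 2.2], a $C^1$ function $f$ on $(0,\infty)$ is operator convex if and only if $\liminf_{t\to\infty}f(t)/t>-\infty$ and its Loewner matrices of all sizes are conditionally negative definite. The growth condition holds here since $f\ge0$, and operator convex functions are smooth [3, Chapter V]. So $f$ is operator convex exactly when $\theta\in\bigcap_m\mathcal T_m$, and Theorem 3.2 applies. The proofs of Lemma 3.1 and Theorem 3.1 also cover $m(K)=1$, since (Z) is then automatic and $f$ is convex.

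3. Here $f(t)=pt^{p-1}$. Its derivative is concave only for $2\le p\le3$, and in that range $f$ is operator convex [3, Chapter V].

4. If $\theta$ is non-decreasing, then $f\le\theta'(0)$. If $\theta$ is admissible, then $f'$ is positive and non-decreasing, so $f$ is unbounded. □

The endpoints $\theta=-t^2/2$ and $\theta=-t^3/3$ give the merit functions $\langle x,y\rangle$ and $\langle x^2,y\rangle+\langle x,y^2\rangle$.

Adding a linear term to $\theta$ does not change $\Theta$. An admissible function can therefore be made increasing on any given bounded interval. However, bounding the variables does not rescue $t/(t+r)$ or $1-e^{-t/r}$. For these functions $f'$ is strictly convex, so every $2\times2$ Loewner matrix with distinct nodes violates Definition 3.1. The construction above then works with $\bar x$ and $\bar y$ arbitrarily small.

Here is an explicit spurious point for the function used in the linear complementarity experiments of [15].

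**Example 3.1.** Let $K=\mathcal S^2_+$ and $\theta(t)=t/(1+t)$. Let $F(X)=\bar Y+A(X-\bar X)+(X-\bar X)A$, with

$$\bar X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\bar Y=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A=\frac98\begin{pmatrix}2&3\\3&5\end{pmatrix}.$$

The matrix $A$ is positive definite, so $F$ is strongly monotone. From $\theta'(Z)=(I+Z)^{-2}$ we obtain

$$G_x=\frac1{20}\begin{pmatrix}1&4\\4&12\end{pmatrix},\qquad G_y=\frac1{45}\begin{pmatrix}16&-11\\-11&7\end{pmatrix},\qquad G_x+AG_y+G_yA=\begin{pmatrix}0&0\\0&7/10\end{pmatrix}.$$

Thus $\bar X$ is stationary, with $\lambda=\operatorname{diag}(0,7/10)$ and $\mu=0$, although $\langle\bar X,F(\bar X)\rangle=1$.

The next example shows that the rank matters.

**Example 3.2.** Let $\theta''(t)=-\min(t,1)$ with $\theta(0)=\theta'(0)=0$. By Corollary 3.1, $\theta$ is admissible on all products of second-order cones. The Loewner matrix of $f$ at the nodes $(1,2,0)$ is

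$$L=\begin{pmatrix}1&1&1/2\\1&1&3/4\\1/2&3/4&0\end{pmatrix},$$

and $v^TLv=1/2$ for $v=(-2,1,1)^T$. The sign persists when the last node is small and positive. So $\theta$ is not admissible on $\mathcal S^3_+$.

## 4 Spurious Local Minimizers for Linear Problems

The local minimizer in Theorem 3.2 was obtained with a non-linear map. In this section, we obtain one with an affine map, by using the curvature of the cone. We assume that $\theta\in\mathcal T$ and that $\theta'$ is Lipschitz on bounded subsets of $[0,\infty)$. By (J2), the gradient of $\Theta$ is then Lipschitz on bounded sets.

**Lemma 4.1.** *Let $K=\mathcal S^n_+$ and let $\bar x,\bar y,\lambda_0,\mu_0\in K$, with $\bar x$ of rank one and $\mu_0\ne0$. Assume that*

$$\langle\lambda_0,\bar x\rangle=\langle\mu_0,\bar y\rangle=0,\qquad\langle\lambda_0,G_y\rangle>0,\qquad G_y\notin\mathbb R\mu_0,$$

*where $G_y$ is taken at $(\bar x,\bar y)$. Then there is a self-adjoint positive definite $M$ with the following property. For $F(x)=\bar y+M(x-\bar x)$, the point $\bar x$ is a stationary point and a strict local minimizer of (P), and it does not solve (1).*

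*Proof.* We choose a basis in which $\bar x$ is a multiple of $c=E_{11}$. Adding a small multiple of $I-c$ to $\lambda_0$, we may assume that $\lambda_0\succeq\varepsilon(I-c)$ for some $\varepsilon>0$. Let $\mu$ be a positive multiple of $\mu_0$, so small that $u:=G_y-\mu$ satisfies $\langle\lambda_0,u\rangle>0$. We scale $\lambda_0$ so that $\langle\lambda_0,u\rangle=1$.

Let $W=\lambda_0^\perp$. Then $c\in W$ and $V=W\oplus\mathbb Ru$. Write $\mu=\mu_W+\alpha u$ with $\mu_W\in W$. We have $\mu_W\neq0$, because $G_y\notin\mathbb R\mu_0$. Hence there is an inner product $B$ on $W$ such that

$$\kappa:=B(\mu_W,c)-\alpha\langle G_x,c\rangle\ne0.$$

Let $M_0$ be the self-adjoint operator whose bilinear form on $W$ is $B$ and which satisfies $M_0u=-G_x$. Then $\langle\mu,M_0c\rangle=\kappa$. Define

$$Mh:=M_0h+T\langle\lambda_0,h\rangle\lambda_0.$$

This operator is positive definite for large $T$. Also $G_x-T\lambda_0+Mu=0$, so $\bar x$ is stationary. It is not a solution, since $(\bar x,\bar y,\lambda_0)$ violates (Z).

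Let $x=\bar x+h\in\mathcal F$ and $k=Mh$, with $\|h\|+\|k\|\le1$. Put

$$\xi=\langle\lambda_0,h\rangle=\langle\lambda_0,x\rangle\ge0,\qquad\eta=\langle\mu,k\rangle=\langle\mu,F(x)\rangle\ge0.$$

Below, the constants $C_i$ do not depend on $T$ or $h$. Stationarity gives $\langle G_x,h\rangle+\langle G_y,k\rangle=T\xi+\eta$, and therefore

$$\Theta_F(x)-\Theta_F(\bar x)\ge T\xi+\eta-C_1(\|h\|^2+\|k\|^2). \tag{10}$$

Write $h=\beta c+h'$ with $h'\perp c$. The entries of $h'$ are those of $x$, except in position $(1,1)$. Since $x\succeq0$, we have $x_{ij}^2\le x_{ii}x_{jj}$, and so

$$\|h'\|^2\le2\operatorname{tr}(x)\langle I-c,x\rangle\le C_2\xi.$$

Next, $\eta=\beta\kappa+\langle\mu,M_0h'\rangle+T\xi\langle\mu,\lambda_0\rangle$. As $\kappa\ne0$, this bounds $\beta$. Together with $k=M_0h+T\xi\lambda_0$, we obtain

$$\|h\|^2+\|k\|^2\le C_3(\xi+\eta^2+T^2\xi^2). \tag{11}$$

Fix $T>C_1C_3+1$ for which $M$ is positive definite. By (10) and (11), $\Theta_F(x)-\Theta_F(\bar x)\ge(\xi+\eta)/2$ for small $h$. By (11), $\xi+\eta>0$ unless $h=0$. □

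**Theorem 4.1.** *Let $\theta\in\mathcal T$, with $\theta'$ Lipschitz on bounded subsets of $[0,\infty)$. Assume that one of the following holds:*

1. *$\theta$ is non-decreasing and $K=\mathcal S^2_+$;*
2. *$\theta\notin\mathcal T_m$ for some $m\ge2$, and $K=\mathcal S^{m+1}_+$.*

*Then there exists $F(x)=Mx+q$, with $M$ self-adjoint and positive definite, for which (P) has a stationary strict local minimizer that does not solve (1).*

*Proof.* 1. The function $f$ increases to a finite limit $\ell>0$. Let $d$ be the orthogonal projection onto $(1,1)^T$, and take

$$\bar x=aE_{11},\qquad\bar y=ad,\qquad\lambda_0=E_{22},\qquad\mu_0=I-d.$$

The smallest eigenvalue of $\bar x+\bar y$ is $a(1-2^{-1/2})$. Hence

$$\langle\lambda_0,G_y\rangle\ge f\big(a(1-2^{-1/2})\big)-\tfrac12f(a).$$

The right-hand side tends to $\ell/2$ as $a\to\infty$, so it is positive for large $a$.

If $G_y$ were a multiple of $\mu_0$, then $f(\bar x+\bar y)$ would commute with $d$. Since $f$ is injective, so would $\bar x+\bar y$, and then $\bar x$. This is false, and Lemma 4.1 applies.

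2. Proposition 3.1 provides a triple in $\mathcal S^m_+$ that violates (Z), with $\bar x$ of rank one. We border the three matrices with a zero row and column, and take $\mu_0=E_{m+1,m+1}$. Then $G_y$ is non-zero and orthogonal to $\mu_0$, and Lemma 4.1 applies. □

Since $\mathcal S^2_+$ is isomorphic to the three-dimensional second-order cone, the first case concerns the smallest non-polyhedral symmetric cone. The problems in Theorem 4.1 are the optimality conditions of strictly convex quadratic programs over $K$.

## 5 DC Algorithm for the Monotone Linear Problem

In this section, $F(x)=Mx+q$ is monotone. We show that the criterion of Theorem 3.2 also decides the global convergence of DCA.

### 5.1 The Iteration

For $z=\sum z_ic_i$ and $z'=\sum z'_jd_j$ in $K$, (J2) gives

$$D(z,z'):=\operatorname{tr}\theta(z')+\langle\theta'(z'),z-z'\rangle-\operatorname{tr}\theta(z)=\sum_{ij}\pi_{ij}\int_{z'_j}^{z_i}\big(f(t)-f(z_j')\big)\,dt. \tag{12}$$

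This is positive for $z\ne z'$, so $\operatorname{tr}\theta$ is strictly concave on $K$. Hence $\Theta_F$ is a difference of convex functions on the convex set $\mathcal F$.

With the decomposition used in [15], DCA linearizes $\operatorname{tr}\theta(x)+\operatorname{tr}\theta(F(x))$ at $x^k$. Writing $y^k=F(x^k)$, the iteration is

$$x^{k+1}=\operatorname*{argmin}_{x\in\mathcal F}\ \Theta_F(x)+D(x,x^k)+D(F(x),y^k). \tag{13}$$

The objective in (13) equals $-\operatorname{tr}\theta(x+F(x))$ plus an affine function. It is strictly convex, because $I+M$ is injective. Comparing its values at $x^{k+1}$ and $x^k$ gives

$$\Theta_F(x^k)-\Theta_F(x^{k+1})\ge D(x^{k+1},x^k)+D(y^{k+1},y^k). \tag{14}$$

### 5.2 Convergence and Failure

We say that (1) is *strictly feasible* if there is $\hat x\in\operatorname{int}K$ with $\hat y:=F(\hat x)\in\operatorname{int}K$.

**Lemma 5.1.** *Let $m=m(K)\ge2$ and $\theta\in\mathcal T_m$. If (1) is monotone, linear and strictly feasible, then the sublevel sets of $\Theta_F$ in $\mathcal F$ are compact.*

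*Proof.* Put $\Delta_\varphi=\operatorname{tr}\varphi(x+y)-\operatorname{tr}\varphi(x)-\operatorname{tr}\varphi(y)$ and $\phi(t)=\int_0^tf$. Then $\Theta=\Delta_\phi$ and $\Delta_{t^2/2}=\langle x,y\rangle$. By Lemma 2.1, $\Delta_\varphi\ge0$ for convex $\varphi$ with $\varphi(0)=0$.

Let $2a$ be the smallest eigenvalue of $\hat y$, and let $\chi(t)=\int_0^t\min(\tau,a)\,d\tau$. The function $\phi-f'(a)(t^2/2-\chi)$ has the non-decreasing derivative $f(t)-f'(a)(t-a)_+$, so it is convex. Moreover,

$$\Delta_\chi\le\int_0^1\langle\chi'(y+tx),x\rangle\,dt\le a\operatorname{tr}x.$$

Consequently, $\Theta(x,y)\ge f'(a)(\langle x,y\rangle-a\operatorname{tr}x)$.

For $x\in\mathcal F$ and $y=F(x)$, monotonicity gives

$$\langle x,y\rangle\ge\langle x,\hat y\rangle+\langle\hat x,y\rangle-\langle\hat x,\hat y\rangle\ge2a\operatorname{tr}x-\langle\hat x,\hat y\rangle.$$

Thus $\Theta_F(x)\ge f'(a)(a\operatorname{tr}x-\langle\hat x,\hat y\rangle)$, with $f'(a)>0$. □

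**Theorem 5.1.** *Let $m=m(K)\ge2$ and $\theta\in\mathcal T_m$. Let (1) be monotone, linear and strictly feasible. For every $x^0\in\mathcal F$, the sequence (13) is well defined and bounded, its cluster points solve (1), and*

$$\Theta_F(x^k)=O(k^{-1/3}).$$

*If in addition $\theta''(0+)<0$, then $\langle x^k,F(x^k)\rangle=O(1/k)$. The constants depend on $\theta$, on the problem and on $x^0$.*

*Proof.* The objective in (13) is at least $\Theta_F$. By Lemma 5.1 and (14), the sequence is well defined and bounded. Choose $R>0$ with $x^k+y^k\preceq Re$ for all $k$, and put $L=f'(R)$. Below, $C$ and $c$ denote positive constants independent of $k$.

Fix $k$ and write $x=x^{k+1}$, $y=y^{k+1}$, $\delta_x=f(x)-f(x^k)$ and $\delta_y=f(y)-f(y^k)$. By strict feasibility, (13) has multipliers $\lambda,\mu\in K$ such that

$$(G_x+\delta_x-\lambda)+M^*(G_y+\delta_y-\mu)=0,\qquad\langle\lambda,x\rangle=\langle\mu,y\rangle=0. \tag{15}$$

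Pairing (15) with $\hat x-x$ gives

$$\langle\lambda,\hat x\rangle+\langle\mu,\hat y\rangle=\langle G_x+\delta_x,\hat x-x\rangle+\langle G_y+\delta_y,\hat y-y\rangle\le C.$$

So the multipliers are bounded. By (15) and monotonicity, $\langle G_x+\delta_x-\lambda,\,G_y+\delta_y-\mu\rangle\le0$. Lemma 3.1 then yields

$$\langle f(x),f(y)\rangle\le C(\|\delta_x\|+\|\delta_y\|).$$

On $[0,R]$, the function $f$ is increasing and $L$-Lipschitz. Each integral in (12) is therefore at least $(f(z_i)-f(z'_j))^2/(2L)$. Hence $D(x,x^k)\ge\|\delta_x\|^2/(2L)$, and similarly for $y$. With $a_k=\Theta_F(x^k)$, inequality (14) becomes

$$a_k-a_{k+1}\ge c\,\langle f(x),f(y)\rangle^2. \tag{16}$$

The function $Lt^2/2-\phi$ is convex on $[0,R]$. Extending it affinely beyond $R$ and using Lemma 2.1 gives $a_{k+1}\le L\langle x,y\rangle$. The concavity of $f'$ gives $f(t)\ge Lt^2/(2R)$ on $[0,R]$. By (J2) and the Cauchy–Schwarz inequality, it follows that $\langle f(x),f(y)\rangle\ge c\langle x,y\rangle^2$. So (16) implies

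$$a_k-a_{k+1}\ge c\,a_{k+1}^\nu \tag{17}$$

with $\nu=4$.

If $\ell_0:=-\theta''(0+)>0$, then $f'\ge\ell_0$. In this case $\langle f(x),f(y)\rangle\ge\ell_0^2\langle x,y\rangle$, and (17) holds with $\nu=2$. Lemma 2.1, applied to $\phi-\ell_0t^2/2$, also gives $\ell_0\langle x^k,y^k\rangle\le a_k$.

It remains to solve (17), and we may assume that all $a_k$ are positive. If $a_k\le2a_{k+1}$, then

$$a_{k+1}^{1-\nu}-a_k^{1-\nu}\ge(\nu-1)a_k^{-\nu}(a_k-a_{k+1})\ge(\nu-1)2^{-\nu}c.$$

Otherwise, the same difference is at least $(2^{\nu-1}-1)a_0^{1-\nu}$. Thus $a_k=O(k^{-1/(\nu-1)})$, which gives both rates. The cluster points are feasible and have value zero, so they solve (1) by Theorem 2.1. □

The condition on $\theta$ cannot be weakened.

**Theorem 5.2.** *Let $\theta\in\mathcal T$.*

1. *If $m=m(K)\ge2$ and $\theta\notin\mathcal T_m$, there is a strongly monotone linear problem on $K$ for which (13) has a fixed point that does not solve (1).*
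2. *For the problems of Theorem 4.1, there is a non-empty open set of feasible starting points from which (13) is well defined and $\inf_k\Theta_F(x^k)>0$.*

*All these problems are strictly feasible.*

*Proof.* Strict feasibility follows from the direction $d$ found in the proof of Theorem 3.1, by taking a large multiple of it.

1. If $x^k$ is stationary for (P), it satisfies the optimality conditions of the strictly convex problem (13). So $x^{k+1}=x^k$, and Theorem 3.2(c) provides the example.

2. Let $\bar x$ be the point given by Theorem 4.1. Choose $r>0$ such that $\bar x$ is the only minimizer of $\Theta_F$ on $\{x\in\mathcal F:\|x-\bar x\|\le r\}$.

For $x^k=\bar x$, the objective in (13) is strictly larger on the compact set $\{x\in\mathcal F:\|x-\bar x\|=r\}$ than at $\bar x$. By continuity, this remains true when $\|x^k-\bar x\|<r'$, for some $r'\in(0,r)$. By convexity, $x^{k+1}$ then exists and $\|x^{k+1}-\bar x\|<r$.

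Let $\ell$ be the minimum of $\Theta_F$ on $\{x\in\mathcal F:r'\le\|x-\bar x\|\le r\}$, so that $\ell>\Theta_F(\bar x)$. By (14), the set

$$U=\{x\in\mathcal F:\ \|x-\bar x\|<r',\ \Theta_F(x)<\ell\}$$

is invariant under (13). On $U$ we have $\Theta_F\ge\Theta_F(\bar x)>0$. Finally, $U$ is a relative neighbourhood of $\bar x$ in the convex set $\mathcal F$, which has interior points. So $U$ contains a non-empty open set. □

## 6 Conclusion

For strictly concave $C^1$ functions $\theta$, the sub-additive construction gives a merit function on every symmetric cone. On a non-polyhedral cone, its behaviour on monotone problems is decided by the Loewner matrices of $-\theta'$. Their conditional negative definiteness is equivalent to the absence of spurious stationary points. It is also equivalent to the absence of spurious local minimizers for $C^1$ strongly monotone maps, and to the global convergence of DCA on strictly feasible monotone linear problems. Across all symmetric cones, the right requirement is the operator convexity of $-\theta'$, which excludes the bounded functions used on the orthant.

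Two questions remain open. We do not know whether every $\theta\notin\mathcal T_m$ has a spurious local minimizer for a strongly monotone *linear* problem already in rank $m$. We also do not know whether the rates in Theorem 5.1 are sharp.
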